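# On the Order of the Minimax Risk for Functions Satisfying Differential Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recovery, from noisy samples with step $h$, of signals which on windows of length $2d$ are sums of solutions to differential inequalities of order $l$ with right hand sides in $L_p$. The operators are unknown and may depend on the window. Goldenshluger and Nemirovski bounded the discrete $L_q$-risk on these classes by a power of $h\ln(1/h)$ for all $d$ above a critical value $d_*$, and proved the bound sharp at $d=d_*$.

For $pl>1$ and small $h$ we find the order of the minimax risk for all $d\ge d_*$ and all finite $q$. When $q<p(2l+1)$, it is smaller than the known bound whenever $d/d_*\to\infty$, and the logarithm disappears once $d/d_*$ exceeds a power of $\ln(1/h)$. A single estimate, computed by convex programming and using only a bound on the total order of the operators, attains this order for every finite $q\ne2$. For $q=2$ it loses at most a factor $(\ln\ln(1/h))^{1/2}$, which a second estimate, tuned to the class, removes.

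## 1 Introduction

This paper determines how much accuracy is lost in nonparametric regression when the differential operator measuring the regularity of the signal is unknown and may change along the axis. The problem is that of Goldenshluger and Nemirovski [5]:

*a function $f:\mathbf R\to\mathbf C$ is observed on the grid $X_h=\{th: t=0,\dots,\lfloor 1/h\rfloor\}$ as*

$$y(x)=f(x)+\xi(x),\tag{1}$$

*with independent $\mathcal N(0,I)$ errors $\xi(x)\in\mathbf C=\mathbf R^2$, and its values on the grid are to be estimated.*

A signal is in the class $\mathbf A[k,l;p,R;D]$ if on the segment $D$ it is a sum of $k$ functions $f^j$ with $\sum_j\|\mathcal L^jf^j\|_{p,D}\le R$. Here the $\mathcal L^j$ are unknown monic differential operators of order $l$ with constant coefficients. Examples are functions from Sobolev balls and sums of smooth amplitudes on carriers of arbitrary frequencies. The wider class $\mathbf F_d[k,l;p,L;D]$ requires such a decomposition only on windows of length at least $2d$, with $L$ bounding the $L_p$-mean of the right hand sides. The risk is the expected discrete $L_q$-norm of the error on $D$ shortened by $d$ at each end. Section 3 has the exact definitions.

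Throughout the paper $h\le1/3$ and

$$\Lambda=\ln\frac1h,\qquad \zeta=h\Lambda,\qquad P=p(2l+1),\qquad \gamma=\frac{1/q-1/P}{1-2/P},$$

$$d_*=(\zeta/L^2)^{\frac1{2l+1}},\qquad \rho_0=L^{\frac1{2l+1}}h^{\frac l{2l+1}},\qquad \rho_*=L^{\frac1{2l+1}}\zeta^{\frac l{2l+1}}=Ld_*^l=(\zeta/d_*)^{1/2}.$$

Estimation under an unknown operator was introduced by Nemirovskii [13], for known smoothness parameters. The main result of [5] (Theorem 3 there; see also [14]) is an adaptive estimate which needs only a bound $m\ge kl$. For $pl>1$, $d\ge d_*$ and small $h$, its risk on $\mathbf F_d$ is at most a constant times

$$|D|^{1/q}\rho_*\quad(q\le P),\qquad\qquad |D|^{1/q}\rho_*(d_*/|D|)^\gamma\quad(q\ge P).\tag{2}$$

For $q\ge P$ this is sharp already on Sobolev balls [12]. For $q<P$ the Sobolev rate is $\rho_0$, and (2) was proved sharp only for $d=d_*$ and $k\ge4$ [5, Proposition 1]. This left open the order of the risk for $d\gg d_*$, and in particular on the classes $\mathbf A$.

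As far as we know, later work has not settled this question. Juditsky and Nemirovski [9, 10] extended the theory to multivariate locally well-filtered signals, again with rates that are powers of $n^{-1}\ln n$. The $\ell_2$ oracle inequalities of [7] allow one filter to serve a long block, but their remainder contains a logarithm for each filter length that fits in the block. Ostrovskii [15] obtained nearly optimal dependence on the order for exact solutions of difference equations.

We show that the right order is $|D|^{1/q}\Phi$, where

$$\Phi=\begin{cases}\rho_0+\rho_*\,(d_*/d)^{1/2},&1\le q\le2,\\ \rho_0+\rho_*\,(d_*/d)^{\gamma},&2<q<P,\\ \rho_*\,(d_*/|D|)^{\gamma},&P\le q<\infty.\end{cases}\tag{3}$$

More precisely, fix $k,l,p,L,D$ with $pl>1$, and fix $q<\infty$. *For all small $h$, uniformly in $d\in[d_*,|D|/4]$, the minimax risk on $\mathbf F_d[k,l;p,L;D]$ lies between two positive constant multiples of $|D|^{1/q}\Phi$.* This follows from Theorem 3 and Propositions 1 and 2, which also allow $L$ and $D$ to depend on $h$.

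Three comments are in order.

1) For $q<P$ we have $\Phi/\rho_*=\Lambda^{-l/(2l+1)}+(d_*/d)^{\min\{\gamma,1/2\}}$. So (2) has the right order only while $d/d_*$ stays bounded. On the classes $\mathbf A$ with fixed $L$ and $D$ the rate is $\rho_0$: not knowing the operators costs only a constant factor.

2) For $q\neq 2$ the upper bound is attained by one estimate whose only parameter is $m$. It is computed by convex programming. Its constant grows as $m^{3/2}$, whereas the proof in [5] gives a constant exponential in $m$. For $q=2$ our bound for this estimate has an extra factor. That factor matters only when $d<d_*\Lambda$, and there it is $O((\ln\Lambda)^{1/2})$.

3) In [5] a filter is fitted at each point, so each window pays a logarithm for the search over frequencies. We fit one filter to a whole block and test its residual through the mean of the $r$ largest values. By Gaussian concentration, the search then costs only $r$ exceptional points per block, at accuracy $(\Lambda/r)^{1/2}$. The blocks are chosen from the data, separately for each $r$.

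Several ingredients are borrowed. Filters with a small Fourier $\ell_1$-norm and the identity (15) come from [13, 5], and the reproducing filter in Lemma 2 is Ostrovskii's [15]. The selection rules follow Lepskii [11] and Goldenshluger and Lepski [4]. The covering argument for (21) is of the kind used in [10], and the second estimate for $q=2$ uses the model selection methods of [1, 3]. For smooth signals, logarithms were removed from adaptive rates in [6, 8], among others.

Section 2 constructs the estimate. Section 3 contains the upper and lower bounds, and Section 4 lists what remains open. The upper bounds are proved in the Appendix.

## 2 The estimate

### 2.1 Preliminaries

**Blocks.** Put $n=\lfloor1/h\rfloor$, $I_h=\{0,\dots,n\}$, and write $f_t,y_t,\xi_t$ for the values at $x=th$. For $S\subset\mathbf Z$, let $S[r]$ be the set of integers within distance $r$ of $S$. We use $|\cdot|$ both for the cardinality of a finite set and for the length of a segment. A *block* is a set $\{i2^s,\dots,(i+1)2^s-1\}$. Two blocks are either nested or disjoint.

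**Seminorms.** For $|S|\ge r$, let $\langle u\rangle_{r,S}$ be the mean of the $r$ largest of the numbers $|u_t|$, $t\in S$. This seminorm is nondecreasing in $S$. Fewer than $r$ of the numbers $|u_t|$ exceed it, and it dominates their mean over any subset of $S$ with at least $r$ points. If $\phi$ is supported on $[-r,r]$, then

$$\langle\phi*u\rangle_{r,S}\le\|\phi\|_1\langle u\rangle_{r,S[r]}.\tag{4}$$

**Filters.** For an integer $T\ge0$ let $\Gamma_T=\{\mu:\mu^{2T+1}=1\}$. For $\mu\in\Gamma_T$, let $e_{T,\mu}$ be the sequence equal to $\mu^t/(2T+1)$ for $|t|\le T$ and to zero elsewhere. Fix a positive integer $m$, the *order* of the estimate, and set

$$\Psi_T=\Big\{\sum_{\mu\in\Gamma_T}c_\mu e_{T,\mu}:\ 0\le c_\mu\le1,\ \sum_\mu c_\mu\le2m\Big\},\qquad\beta=1+\sqrt{2m},\qquad\theta=4\beta^3.$$

The $e_{T,\mu}$ are orthogonal and have unit $\ell_1$-norm. With $\delta$ the convolution unit, every $\phi\in\Psi_T$ satisfies

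$$\|\phi\|_2^2\le\frac{2m}{2T+1},\qquad\|\delta-\phi\|_1\le1+\sqrt{2T+1}\,\|\phi\|_2\le\beta.\tag{5}$$

**Two samples.** Generate an independent copy $\eta$ of the noise, and put $y'=y+\eta$, $y''=y-\eta$. The errors $\xi'=\xi+\eta$ and $\xi''=\xi-\eta$ are independent sequences with independent $\mathcal N(0,2I)$ entries. This standard device makes the estimate randomized. Averaging it over $\eta$ gives a nonrandomized estimate with no larger risk.

### 2.2 The adaptive estimate

A *level* is a number $r\in\{1,2,4,\dots\}$ with $r\le n+1$. Sums over $r$ always run over levels. Put

$$a_r=10\sqrt{\Lambda/r}.$$

A block $Q$ is *$r$-admissible* if $|Q|\ge r$ and $Q[2r]\subset I_h$. If $|Q|=2^jr$, its *window* is

$$T(r,Q)=\min\{r,\lfloor r(j+1)^2/\Lambda\rfloor\},\qquad\text{so that}\qquad 2T(r,Q)+1\ge\frac r\Lambda\min\{\Lambda,(j+1)^2\}.\tag{6}$$

#### 2.2.1 Estimates $\hat f^r$

Set $\hat f^1=y$. Now let $r\ge2$ and let $Q$ be $r$-admissible. A filter $\phi\in\Psi_{T(r,Q)}$ *passes on $Q$* if

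$$\langle e_{T(r,Q'),\mu}*(\delta-\phi)*y'\rangle_{r,Q'}\le2\beta a_r\quad\text{for all blocks }Q'\subset Q\text{ with }|Q'|\ge r\text{ and all }\mu\in\Gamma_{T(r,Q')},\tag{7}$$

$$|(e_{r,\mu}*(\delta-\phi)*y')_t|\le2\beta a_r\quad\text{for all }t\in Q,\ \mu\in\Gamma_r.\tag{8}$$

The passing filters form a compact convex set. The *selected* blocks are the maximal $r$-admissible blocks on which some filter passes. They are disjoint. On a selected block put $\hat f^r=\hat\phi*y''$, where $\hat\phi$ is the passing filter of least $\ell_2$-norm. At all other points put $\hat f^r=y$.

#### 2.2.2 Adaptive estimate $\hat f$

Call a level $r$ *acceptable at $t$* if $|\hat f^r_t-\hat f^{r'}_t|\le2\theta a_{r'}$ for all levels $r'<r$. We set $\hat f_t=\hat f^r_t$, where $r$ is the largest level acceptable at $t$.

There are at most $2(n+1)$ pairs $(r,Q)$. Each requires one convex program, whose size is polynomial in $n$ and does not grow with $m$.

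### 2.3 Auxiliary results

#### 2.3.1 The event $\Xi$

Let $\Xi'$ be the event that, for every level $r\ge2$,

$$\langle e_{T(r,Q),\mu}*\xi'\rangle_{r,Q[r]}\le a_r\quad\text{for all $r$-admissible $Q$ and all }\mu\in\Gamma_{T(r,Q)},\tag{9}$$

$$|(e_{r,\mu}*\xi')_t|\le a_r\quad\text{for all }r\le t\le n-r\text{ and all }\mu\in\Gamma_r.\tag{10}$$

Let $\Xi$ be the part of $\Xi'$ on which (10) also holds for $\xi''$ and $\max_{t\in I_h}|\xi_t|\le a_1$.

**Lemma 1** *The probability of $\Xi$ is at least $1-h$.*

#### 2.3.2 Main result on estimation of sequences

Write $\chi$ for indicators, and let $H_r=\{t\in I_h:|\hat f^r_t-f_t|>\theta a_r\}$.

**Theorem 1** *Let $f$ be an arbitrary sequence.*

*(i) Let $r\ge2$, and let $Q$ be an $r$-admissible block with $|Q|=2^jr$. Assume that some $\phi^\circ\in\Psi_{T(r,Q)}$ satisfies*

$$\langle(\delta-\phi^\circ)*f\rangle_{r,Q[r]}\le\beta a_r.$$

*Let $Q^\dagger$ be the set of those $t\in Q$ for which no $\psi\in\Psi_r$ satisfies $\max_{|s-t|\le r}|((\delta-\psi)*f)_s|\le\beta a_r$. Then*

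$$\mathbf E\{\chi_\Xi\,|H_r\cap Q|\}\le\min\{r,|Q^\dagger|\}+|Q|e^{-(j+1)^2}.\tag{11}$$

*(ii) For all $t\in I_h$ one has $|\hat f_t-f_t|\le2\theta a_1+|\xi_t|$. On $\Xi$, for every level $B$ and every $q\in[1,\infty)$,*

$$|\hat f_t-f_t|^q\le(5\theta)^q\Big[a_B^q+\sum_{2\le r\le B}a_r^q\,\chi_{\{t\in H_r\}}\Big].\tag{12}$$

## 3 Nonparametric regression

### 3.1 The problem

We regard $\hat f$ as an estimate of $f$ on $X_h$. As in [5], the risk of an estimate $\tilde f$ on a segment $\Delta$ is

$$\mathcal R_{q,\Delta}(\tilde f,f)=\mathbf E\Big\{\Big[h\sum_{x\in X_h\cap\Delta}|\tilde f(x)-f(x)|^q\Big]^{1/q}\Big\}.$$

### 3.2 Classes of signals

Let $k,l$ be positive integers, $p\in[1,\infty]$ and $L>0$.

**Classes $\mathbf A$.** We write $f\in\mathbf A[k,l;p,R;\Delta]$ if $f=\sum_{j=1}^kf^j$ on the segment $\Delta$, where $f^j\in C^l(\Delta)$ and

$$\sum_{j=1}^k\|\mathcal L^jf^j\|_{p,\Delta}\le R$$

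for some monic polynomials $\mathcal L^j$ in $d/dx$ of degree $l$ with complex coefficients.

**Classes $\mathbf F_d$.** Let $D\subset[0,1]$ be a segment with $|D|\ge4d$, and let $D_d$ be $D$ shortened by $d$ at each end. We write $f\in\mathbf F_d[k,l;p,L;D]$ if there are a number $d(f)\in[d,|D|]$ and a function $L_f\ge0$ on $D_d$ such that $\|L_f\|_{p,D_d}\le L|D|^{1/p}$ and

$$f\in\mathbf A\big[k,l;p,L_f(x)(2d(f))^{1/p};[x-d(f),x+d(f)]\big]\qquad\text{for all }x\in D_d.$$

These are the classes of [5], without the restrictions $pl>1$, $d\le1/6$ and $D\subset[d,1-d]$. We have

$$\mathbf A[k,l;p,L|D|^{1/p};D]\subset\mathbf F_d[k,l;p,L;D].\tag{13}$$

Indeed, take $d(f)=d$ and $L_f(x)=(2d)^{-1/p}\sum_j\|\mathcal L^jf^j\|_{p,[x-d,x+d]}$, and apply Minkowski's inequality and Fubini's theorem.

### 3.3 Adaptive estimate: quality over classes $\mathbf A$

**Theorem 2** *Let $kl\le m$, $1\le q<P$ and $\nu=\min\{\gamma,1/3\}$. Let $D\subset[0,1]$ be a segment with $|D|\ge4\max\{6h,\,d_*\Lambda^{1/(2\nu)}\}$, and let $D'$ be its middle half. Then every $f\in\mathbf A[k,l;p,L|D|^{1/p};D]$ satisfies*

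$$\mathcal R_{q,D'}(\hat f,f)\le Cm^{3/2}|D|^{1/q}L^{\frac1{2l+1}}h^{\frac l{2l+1}},$$

*where $C$ depends only on $l,p,q$.*

For fixed $L$ and $D$, the condition on $|D|$ holds for all small $h$.

### 3.4 Adaptive estimate: quality over classes $\mathbf F_d$

The following is our main result.

**Theorem 3** *Let $kl\le m$, $1\le p\le\infty$, $1\le q<\infty$ and $d\ge\max\{d_*,6h\}$. Let $f\in\mathbf F_d[k,l;p,L;D]$. If $q\ne2$, then*

$$\mathcal R_{q,D_d}(\hat f,f)\le Cm^{3/2}|D|^{1/q}\Phi,$$

*with $\Phi$ given by (3). If $q=2$, then*

$$\mathcal R_{2,D_d}(\hat f,f)\le Cm^{3/2}|D|^{1/2}\Big[\rho_0+\rho_*\Big(\frac{d_*}d\ln\frac{ed}{d_*}\Big)^{1/2}\Big].$$

*The constant $C$ depends only on $l,p,q$.*

The hypotheses of [5, Theorem 3] imply our condition on $d$; see (21) and (84) there. For $q=2$ the second term is $O(\rho_0)$ when $d\ge d_*\Lambda$. In the remaining range, the factor $\ln(ed/d_*)$ can be avoided by another estimate.

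**Proposition 1** *Under the assumptions of Theorem 3 there is an estimate $\tilde f$, depending only on $m,h,d,D$, such that*

$$\mathcal R_{2,D_d}(\tilde f,f)\le C_m|D|^{1/2}\big[\rho_0+\rho_*(d_*/d)^{1/2}\big],$$

*where $C_m$ depends only on $m$.*

### 3.5 Lower bounds

Put $w(s)=d_*(d_*/s)^{2/(P-2)}$.

**Proposition 2** *Let $k\ge1$, $1\le q<\infty$ and $0<\epsilon<1$. Assume that $d\ge d_*$, that $w(|D|)\ge h^{1-\epsilon}$, and that $h\le h_0(\epsilon)$ for a suitable $h_0(\epsilon)>0$. Then*

$$\mathcal R^*\equiv\inf_{\tilde f}\ \sup_{f\in\mathbf F_d[k,l;p,L;D]}\mathcal R_{q,D_d}(\tilde f,f)\ge c|D|^{1/q}\Phi,$$

*where $c>0$ depends only on $l,p,q,\epsilon$. The lower bound $c|D|^{1/q}\rho_0$ holds already on $\mathbf A[k,l;p,L|D|^{1/p};D]$.*

Note that $w(|D|)=(\zeta L^{-2}|D|^{-2/p})^{1/(2l+1-2/p)}$. If $pl>1$ and $L,D$ are fixed, the assumption on $w(|D|)$ therefore holds for some $\epsilon=\epsilon(l,p)$ and all small $h$. In that case also $d_*\ge6h$. This gives the two-sided statement of the Introduction.

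**Proof.** Below, $c$ denotes sufficiently small positive constants depending on $l,p,q,\epsilon$.

$1^0$. Fix a $C^\infty$ function $\vartheta$ supported on $[0,1]$, with $0\le\vartheta\le1$ and $\vartheta=1$ on $[1/4,3/4]$. Take $M$ non-overlapping segments $[x_i,x_i+w]\subset D_d$ with $w\ge2h$, and put $K=\lfloor w/(2h)\rfloor\ge w/(4h)$. Consider the signals

$$f(x)=a\sum_{i=1}^M\vartheta\Big(\frac{x-x_i}w\Big)s_i(x),$$

where the carriers $s_i$ are drawn independently and uniformly in one of two ways.

(a) $s_i=\pm1$. Here we require $a^2w\le h/2$.

(b) $s_i(x)=e^{\mathbf i\omega_ix}$ with $\omega_i\in\{2\pi j/(Kh):0\le j<K\}$. Here we require $w\ge h^{1-\epsilon}$, $a^2w\le\epsilon\zeta/8$, and gaps longer than $2d$ between the segments.

In case (a) use the operator $(d/dx)^l$. In case (b) a window of length $2d$ meets at most one segment, and we use the corresponding $(d/dx-\mathbf i\omega_i)^l$. In both cases the image of $f$ has modulus $G=aw^{-l}\sum_i|\vartheta^{(l)}((\cdot-x_i)/w)|$. Take $d(f)=d$ and $L_f(x)=(2d)^{-1/p}\|G\|_{p,[x-d,x+d]}$, so that $\|L_f\|_p\le\|G\|_p$. All the signals then lie in $\mathbf F_d$, and in case (a) even in $\mathbf A$, provided that

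$$aw^{-l}(Mw/|D|)^{1/p}\le L/\|\vartheta^{(l)}\|_\infty.\tag{14}$$

$2^0$. We claim that these requirements imply $\mathcal R^*\ge ca(Mw)^{1/q}$.

The middle half of each segment contains $K$ consecutive grid points. On them, two different carriers $s,s'$ satisfy $\sum|s-s'|^2\ge2K$; in case (b) this is orthogonality. Since $|s-s'|\le2$, we have $|s-s'|\ge1$ at no fewer than $K/4$ of these points. So two versions of a bump are at discrete $L_q$-distance at least $a(w/16)^{1/q}$ on its middle half.

The samples of one bump have squared $\ell_2$-norm at most $2a^2w/h$. The other observations are independent of these samples and of the carrier. In case (a), any rule for guessing $s_i$ therefore errs with probability at least $\Pr\{\mathcal N(0,1)>1\}>1/7$. In case (b), $K\ge h^{-\epsilon/2}\ge16$ for small $h$, and Fano's inequality bounds the error probability from below by

$$1-\frac{a^2w/h+\ln2}{\ln K}\ge\frac12.$$

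Given an estimate, guess each $s_i$ by choosing the nearest version of the bump on its middle half. Let $N$ be the number of wrong guesses. The loss is at least $\frac a2(Nw/16)^{1/q}$, and $\mathbf EN^{1/q}\ge M^{1/q}\,\mathbf E(N/M)\ge M^{1/q}/7$. The claim follows.

$3^0$. It remains to choose the parameters.

First use (a) with $w=(h/L^2)^{1/(2l+1)}$, $a=c\rho_0$ and $M=\lfloor|D_d|/w\rfloor$. Here $d\ge w\ge h^{1-\epsilon}/\Lambda\ge2h$, $a^2w=c^2h$, $aw^{-l}=cL$ and $|D|/4\le Mw\le|D|$. This gives $\mathcal R^*\ge c|D|^{1/q}\rho_0$.

In the other choices use (b) with $a=c(\zeta/w)^{1/2}$ and $w(|D|)\le w\le d$. Space the left endpoints by $4d$. Then $D_d$ holds $M_d=\max\{1,\lfloor|D_d|/(4d)\rfloor\}$ segments, and $|D|/(16d)\le M_d\le|D|/d$.

For $w=d$ and $M=M_d$, the left side of (14) is at most $cL(d_*/d)^{l+1/2}\le cL$. This gives $\mathcal R^*\ge c|D|^{1/q}\rho_*(d_*/d)^{1/2}$.

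Finally take $w=w(s)$, with either $s=d$, $M=M_d$ or $s=|D|$, $M=1$. The left side of (14) is at most $cL(d_*/w)^{l+1/2}(w/s)^{1/p}=cL$, and we obtain

$$\mathcal R^*\ge c|D|^{1/q}(\zeta/w)^{1/2}(w/s)^{1/q}=c|D|^{1/q}\rho_*(d_*/s)^\gamma.$$

These four bounds cover all the terms in (3). ■

## 4 Concluding remarks

The lower bound explains the terms of (3) for $q<P$. The term $\rho_0$ is the cost of estimating the amplitudes. The other term comes from one bump per window, of energy comparable to $\ln(1/h)$, whose frequency cannot be identified. For $q\le2$ the worst bump is as wide as the window allows. For $q>2$ it is as narrow as the differential inequality allows.

We have not treated $d<d_*$, and we do not claim that the factor $m^{3/2}$ is optimal. We make no claim about $\hat f$ for $q=\infty$, where (2) is already sharp. The estimate of Proposition 1 uses $d$ and $D$ and is not given by a convex program. We do not know whether a single estimate can attain (3) for $q=2$ and all other finite $q$ at once, in the whole range of $d$.

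## 5 Appendix

### 5.1 Proof of Lemma 1

A centered circular complex Gaussian variable $z$ with $\mathbf E|z|^2=v$ satisfies $\Pr\{|z|>x\}=e^{-x^2/v}$ and $\mathbf Ee^{|z|^2/(2v)}=2$.

Consider one inequality in (9), with $|Q|=2^jr$, $T=T(r,Q)$ and $S=Q[r]$. The entries of $z=e_{T,\mu}*\xi'$ have $v=4/(2T+1)$. By convexity,

$$\exp\{\langle z\rangle_{r,S}^2/(2v)\}\le\frac1r\sum_{t\in S}e^{|z_t|^2/(2v)}.$$

Jensen's inequality now gives $\mathbf E\langle z\rangle_{r,S}\le(2v\ln(2|S|/r))^{1/2}$. Since $2|S|/r\le\min\{6\cdot2^j,n+1\}$, the logarithm is at most $2\min\{(j+1)^2,\Lambda\}$. By (6), $\mathbf E\langle z\rangle_{r,S}\le4\sqrt{\Lambda/r}$.

The seminorm $u\mapsto\langle e_{T,\mu}*u\rangle_{r,S}$ is bounded by $r^{-1/2}\|u\|_2$. A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\kappa^2)}$ [2, Theorem 5.6]. Take $\kappa^2=2/r$ and $x=6\sqrt{\Lambda/r}$. The inequality in question then fails with probability at most $h^9$.

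Each of the other inequalities defining $\Xi$ fails with probability at most $h^{50}$. There are at most $6(n+1)^2$ inequalities in (9), at most $6(n+1)^2$ in each version of (10), and $n+1$ for $\xi$. Their total number is at most $34h^{-2}$, and $34h^7\le h$. ■

### 5.2 Proof of Theorem 1

In $1^0$–$3^0$ write $a=a_r$ and assume that $\Xi'$ occurs.

$1^0$. *The filter $\phi^\circ$ passes on $Q$.* Convolutions commute. So by (4), (5), (9) and (10), the left sides of (7) and (8) with $\xi'$ in place of $y'$ are at most $\beta a$, for every admissible block and every candidate filter.

Now put $f$ in place of $y'$ and take $\phi=\phi^\circ$. The left side of (7) is at most $\langle(\delta-\phi^\circ)*f\rangle_{r,Q[r]}\le\beta a$, by (4). The left side of (8) is at most the mean of $|(\delta-\phi^\circ)*f|$ over $2r+1$ points of $Q[r]$, so it has the same bound.

Thus $\phi^\circ$ passes, and $Q$ lies in a selected block $\hat Q$. Let $\hat\phi$ be the filter chosen on $\hat Q$.

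$2^0$. *The bias.* Subtracting the noise in the tests passed by $\hat\phi$, we obtain for all relevant $\mu$

$$\langle e_{T(r,Q),\mu}*(\delta-\hat\phi)*f\rangle_{r,Q}\le3\beta a,\qquad \max_{t\in Q}|(e_{r,\mu}*(\delta-\hat\phi)*f)_t|\le3\beta a.$$

For any filter $\psi$,

$$(\delta-\hat\phi)*f=\psi*(\delta-\hat\phi)*f+(\delta-\hat\phi)*(\delta-\psi)*f.\tag{15}$$

Take $\psi=\phi^\circ$ and expand it in the $e_{T(r,Q),\mu}$ in the first term. This gives

$$\langle(\delta-\hat\phi)*f\rangle_{r,Q}\le6m\beta a+\beta^2a\le(\theta-2m)a.$$

For $t\in Q\setminus Q^\dagger$, take instead the filter $\psi\in\Psi_r$ which exists by the definition of $Q^\dagger$. The same computation gives $|((\delta-\hat\phi)*f)_t|\le(\theta-2m)a$. Hence the bias exceeds $(\theta-2m)a$ at no more than $\min\{r,|Q^\dagger|\}$ points of $Q$.

$3^0$. *The noise.* At every other point of $H_r\cap Q$ we must have $|(\hat\phi*\xi'')_t|>2ma$. If $T(r,\hat Q)=r$, this is impossible on $\Xi$, by (10) for $\xi''$.

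Otherwise $2T(r,\hat Q)+1\ge r(j+1)^2/\Lambda$, since $\hat Q\supset Q$. Condition on $\xi'$, which determines $\Xi'$, $\hat Q$ and $\hat\phi$ and is independent of $\xi''$. By (5), the conditional probability that $|(\hat\phi*\xi'')_t|>2ma$ is at most

$$\exp\{-a^2(2T(r,\hat Q)+1)/4\}\le e^{-(j+1)^2}.$$

Summing over $t\in Q$ proves (11).

$4^0$. The first claim of (ii) follows by comparing $\hat f_t$ with $\hat f^1_t=y_t$.

On $\Xi$ the set $H_1$ is empty. Let $r\le B$ be the largest level such that $t\notin H_{r'}$ for all $r'\le r$. By the triangle inequality $r$ is acceptable at $t$. Hence $|\hat f_t-\hat f^r_t|\le2\theta a_r$ and $|\hat f_t-f_t|\le3\theta a_r$. Either $r=B$, or $t\in H_{2r}$ and $a_r=\sqrt2a_{2r}$. This proves (12). ■

### 5.3 Proofs of Theorems 2 and 3

In this section $C$ denotes constants depending only on $l,p,q$.

$0^0$. We begin with the filters to which Theorem 1 will be applied.

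**Lemma 2** *Let $kl\le m$, and let $f^j,\mathcal L^j$ be as in the definition of $\mathbf A$ on a segment $\Delta$. Put $G=\sum_j|\mathcal L^jf^j|$, and let $V$ be the sum of the kernels of the $\mathcal L^j$.*

*(i) For every segment $\Delta'\subset\Delta$ there is $v\in V$ with $\max_{\Delta'}|f-v|\le|\Delta'|^{l-1}\int_{\Delta'}G$.*

*(ii) For every $T\ge0$ there is $\phi^T\in\Psi_T$ such that, whenever $[(t-T)h,(t+T)h]\subset\Delta$,*

$$|((\delta-\phi^T)*f)_t|\le\beta\, b_T(t),\qquad b_T(t)=(2Th)^{l-1}\int_{(t-T)h}^{(t+T)h}G.$$

**Proof.** (i) The case of a single point is trivial, because $V$ contains an exponential. Otherwise, the equation $u'-\lambda u=g$ has a solution on $\Delta'$ with $\max|u|\le\int_{\Delta'}|g|$. It is the one vanishing at the left end if $\operatorname{Re}\lambda\le0$, and at the right end otherwise.

Apply this to the $l$ first order factors of $\mathcal L^j$ in turn. We get $u^j$ with $\mathcal L^ju^j=\mathcal L^jf^j$ and $\max|u^j|\le|\Delta'|^{l-1}\int_{\Delta'}|\mathcal L^jf^j|$. The function $\sum_j(f^j-u^j)$ extends to the required $v\in V$.

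(ii) We use the filter of [15, Proposition 2.1]. The space $V$ is translation invariant and has dimension at most $m$. Let $\Pi$ be the orthogonal projector of $\mathbf C^{T+1}$ onto $\{(v(0),v(h),\dots,v(Th)):v\in V\}$, and set

$$\phi^T_s=\frac1{T+1}\sum_{i-j=s}\Pi_{ij}.$$

For $v\in V$ and $0\le i\le T$, translation invariance gives $\sum_j\Pi_{ij}v_{t-i+j}=v_t$. Averaging over $i$ shows that $\phi^T*v=v$.

The coefficient of $e_{T,\mu}$ in $\phi^T$ is $c_\mu=(T+1)^{-1}\sum_{i,j}\bar\mu^i\Pi_{ij}\mu^j\in[0,1]$. Moreover,

$$\sum_\mu c_\mu=(2T+1)\phi^T_0=\frac{2T+1}{T+1}\operatorname{tr}\Pi\le2m.$$

Thus $\phi^T\in\Psi_T$. The bound follows from (i) and (5). ■

$1^0$. *Localization.* Fix $f\in\mathbf F_d[k,l;p,L;D]$. Let $B$ be the largest power of two with $Bh\le d/6$. Then

$$C^{-1}a_B\le(\zeta/d)^{1/2}=\rho_*(d_*/d)^{1/2}\le a_B.\tag{16}$$

Let $\mathcal U$ be the family of blocks of size $B$ which meet $\{t:th\in D_d\}$. We have $|\mathcal U|Bh\le|D_d|+2Bh\le|D|$.

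For $U\in\mathcal U$, let $\tilde U$ be the smallest segment containing $hU[2B]$. All its points are within $d/2$ of every point of $hU$. So $\tilde U\subset D$, and every block $Q\subset U$ with $|Q|\ge r$ is $r$-admissible. No point belongs to more than five segments $\tilde U$.

Since $|D_d|\ge d(f)/2$, we can split $D_d$ into equal segments $J_i$ of length between $d(f)/4$ and $d(f)/2$. For $p<\infty$, choose $x_i\in J_i$ with $L_f^p(x_i)\le|J_i|^{-1}\int_{J_i}L_f^p$. Then $\sum_i2d(f)L_f^p(x_i)\le8L^p|D|$. For $p=\infty$, choose $x_i\in J_i$ with $L_f(x_i)\le L$.

Each $\tilde U$ lies in some window $[x_i-d(f),x_i+d(f)]$. Fix a decomposition of $f$ for each of these windows, and assign one such window to each $U$. Let $G_U,V_U,b_{U,T}$ be the objects of Lemma 2 for its decomposition, restricted to $\tilde U$. Then

$$\sum_{U\in\mathcal U}\int_{\tilde U}G_U^p\le40L^p|D|.\tag{17}$$

For $p=\infty$ we have instead $G_U\le L$, so that (17) holds with every finite exponent.

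For $2\le r\le B$ put

$$\varepsilon_r=\frac h{|D|}\,\mathbf E\Big\{\chi_\Xi\,\Big|H_r\cap\bigcup_{U\in\mathcal U}U\Big|\Big\}\le1.$$

We apply Theorem 1(ii). Since $\mathbf E\max_t|\xi_t|^2\le C\Lambda$, Lemma 1 and the Cauchy–Schwarz inequality show that the complement of $\Xi$ contributes at most $C\theta|D|^{1/q}\zeta^{1/2}\le C\theta|D|^{1/q}a_B$ to the risk. On $\Xi$ we use (12) and Jensen's inequality. As $\theta\le Cm^{3/2}$, we get

$$\mathcal R_{q,D_d}(\hat f,f)\le Cm^{3/2}|D|^{1/q}\Big[a_B^q+\sum_{2\le r\le B}a_r^q\varepsilon_r\Big]^{1/q}.\tag{18}$$

$2^0$. *Two bounds for $\varepsilon_r$.* Fix $r$, and write $B=2^Jr$.

Call a block $Q\subset U$ with $|Q|\ge r$ *good* if $\langle b_{U,T(r,Q)}\rangle_{r,Q[r]}\le a_r$. By Lemma 2, Theorem 1(i) applies to every good block. Let $N_j$ be the number of blocks of size $2^jr$ which are not good, counted over all $U\in\mathcal U$.

A *cell* is a block $W\subset U$ of size $r$. Let $\tilde W$ be the smallest segment containing $hW[2r]$. Call $W$ *rough* if

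$$(2rh)^{l-1}\int_{\tilde W}G_U>a_r,$$

and let $M_r$ be the total number of rough cells. If $W$ is not rough, then $b_{U,T}\le a_r$ on $W[r]$ for all $T\le r$. This has two consequences. A block which is not good contains a rough cell, so $N_j\le M_r$. Also, for good $Q$, the set $Q^\dagger$ is covered by rough cells.

Consider the maximal good blocks inside the sets $U$. They are disjoint. The points they leave uncovered lie in the $N_0$ cells which are not good, and these cells are rough. Let $n_j$ be the number of maximal good blocks of size $2^jr$. For $j<J$ the parent of such a block is not good, so $n_j\le2N_{j+1}$. Also $n_J\le|\mathcal U|$.

Sum (11) over the maximal good blocks, first bounding the minimum by $r$. Since $hr|\mathcal U|/|D|\le r/B=(a_B/a_r)^2$, we get

$$\varepsilon_r\le C\,\frac{hr}{|D|}\sum_{j=0}^JN_j+C\Big(\frac{a_B}{a_r}\Big)^2.\tag{19}$$

Now bound the minimum by $|Q^\dagger|$. The sets $Q^\dagger$ and the uncovered set together have at most $rM_r$ points. The exponential terms add at most

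$$2rM_r\sum_{j<J}2^je^{-(j+1)^2}+|\mathcal U|Be^{-(J+1)^2}.$$

Since $e^{-(J+1)^2}\le C2^{-Jq}$, we get

$$\varepsilon_r\le C\,\frac{hrM_r}{|D|}+C\Big(\frac{a_B}{a_r}\Big)^{2q}.\tag{20}$$

$3^0$. *Counting rough cells.* Let $p<\infty$. We have $|\tilde W|\le5rh$ and $rh=100\zeta/a_r^2$. By Hölder's inequality, a rough cell satisfies

$$\int_{\tilde W}G_U^p\ge a_r^p(5rh)^{1-lp}=a_r^{P-2}(500\zeta)^{1-lp}\equiv\tau_r.$$

Since $P\ge3$, we have $\tau_{2r}\le2^{-1/2}\tau_r$.

Fix $U$ and go through its rough cells, of all levels, in order of increasing size. Keep a cell if its segment $\tilde W$ is disjoint from the segments of the cells already kept. Then the segment of every rough cell meets the segment of a kept cell of no larger size. The segment of a kept cell of size $r_0$ meets the segments of at most 11 cells of each size $r\ge r_0$.

So the sum of $\tau_r$ over all rough cells in $U$ is at most $C$ times the sum over the kept ones. The latter is at most $\int_{\tilde U}G_U^p$, by disjointness. By (17),

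$$\sum_{2\le r\le B}a_r^{P-2}M_r\le C\zeta^{lp-1}L^p|D|=C\rho_*^{P-2}|D|/d_*.\tag{21}$$

In particular, since $\zeta=\rho_*^2d_*$,

$$hrM_r/|D|\le C(\rho_*/a_r)^P.\tag{22}$$

If $p=\infty$, a rough cell requires $(5rh)^lL>a_r$. Hence $M_r=0$ whenever $a_r>25\rho_*$.

$4^0$. *The case $P\le q<\infty$.* Here $p<\infty$. The last term of (20) contributes at most $Ca_B^q$ to the sum in (18), and $a_B\le C\rho_*\le C\Phi$. For the first term we use (21), together with the facts that $(q-2)/(P-2)\ge1$ and that the $M_r$ are integers:

$$\sum_ra_r^q\frac{hrM_r}{|D|}=\frac{100\zeta}{|D|}\sum_ra_r^{q-2}M_r\le\frac{100\zeta}{|D|}\Big(\sum_ra_r^{P-2}M_r\Big)^{\frac{q-2}{P-2}}\le C\rho_*^q\Big(\frac{|D|}{d_*}\Big)^{\frac{q-P}{P-2}}=C\Phi^q.$$

This proves Theorem 3 in this case. From now on $q<P$.

$5^0$. *Counting blocks which are not good.* Assume first that $p<\infty$. Let $T$ be the window of the blocks of size $2^jr$. Hölder's inequality and summation over $t$ give

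$$h\sum_{t\in U[r]}b_{U,T}^p(t)\le(2Th)^{lp}\int_{\tilde U}G_U^p.$$

If $Q$ is not good, then $\sum_{t\in Q[r]}b_{U,T}^p(t)>ra_r^p$. A point belongs to at most three sets $Q[r]$ with $|Q|=2^jr$. Further, $Th\le100(j+1)^2h/a_r^2$ by (6), and $L^ph^{lp}=\rho_0^P$. With (17) this yields the first bound in

$$\frac{hrN_j}{|D|}\le\min\big\{C(j+1)^{2lp}(\rho_0/a_r)^P,\ 2^{-j}\big\}.$$

The second bound counts all blocks of this size.

Put $P'=(P+q)/2$. Apply $\min\{X,Y\}\le X^{P'/P}Y^{1-P'/P}$ and sum over $j$. We obtain, with $P'>q$,

$$\frac{hr}{|D|}\sum_jN_j\le C(\rho_0/a_r)^{P'}.\tag{23}$$

If $p=\infty$, run this step with the finite exponent $q$ in place of $p$. It again gives (23) with some $P'>q$.

$6^0$. *The case $q<P$.* From (19), (20), (23) and $\varepsilon_r\le1$,

$$\varepsilon_r\le C\min\Big\{1,\Big(\frac{\rho_0}{a_r}\Big)^{P'}\Big\}+C\Big(\frac{a_B}{a_r}\Big)^{2q}+C\min\Big\{\Big(\frac{a_B}{a_r}\Big)^2,\frac{hrM_r}{|D|}\Big\}.$$

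The $a_r$ form a geometric progression. So the first two terms contribute at most $C(\rho_0^q+a_B^q)$ to the sum in (18).

For the third term, split the sum at

$$a_*=25\rho_*(d/d_*)^{1/(P-2)}.$$

By (16), $a_B\le Ca_*$. The levels with $a_r>a_*$ contribute nothing if $p=\infty$. If $p<\infty$, then by (22) and (16) they contribute at most $C\rho_*^Pa_*^{q-P}\le Ca_B^2a_*^{q-2}$. The other levels contribute at most $Ca_B^2\sum_{a_B\le a_r\le a_*}a_r^{q-2}$. The total for the third term is therefore at most

$$\begin{cases}Ca_B^q,&q<2,\\ Ca_B^2\ln(ed/d_*),&q=2,\\ Ca_B^2a_*^{q-2}\le C\rho_*^q(d_*/d)^{q\gamma},&2<q<P.\end{cases}$$

In the last line we used $q\gamma=1-(q-2)/(P-2)$. For $q>2$ we have $\gamma<1/2$, so also $a_B\le C\rho_*(d_*/d)^\gamma$. Substituting in (18) and using (16) proves Theorem 3.

$7^0$. For Theorem 2, use (13) and Theorem 3 with $d=|D|/4$, so that $D_d=D'$. For every $q<P$, including $q=2$, the term added to $\rho_0$ is at most

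$$C\rho_*(d_*/d)^\nu\le C\rho_*\Lambda^{-1/2}\le C\rho_0.\qquad ■$$

### 5.4 Proof of Proposition 1

We keep the notation of step $1^0$ of Section 5.3 and estimate $f$ separately on each $U\in\mathcal U$. Here $\|\cdot\|$ is the norm of $\ell_2(U)$, and $C_m$ denotes constants depending only on $m$.

$1^0$. *The estimate.* Let $\mathbf D_s$ be the set of products of $s$ operators of the form $(u_t)\mapsto(\alpha u_{t+1}-\alpha'u_t)$ with $\max\{|\alpha|,|\alpha'|\}=1$. One factor maps $\mathbf C^N$ onto $\mathbf C^{N-1}$ and has norm at most 2. Solving the recursion forward if $|\alpha|=1$, and backward otherwise, gives a right inverse of norm at most $N$. Hence, on a block of size $N$, an operator $\mathcal D\in\mathbf D_s$ has a kernel of dimension $\min\{s,N\}$ and a right inverse of norm at most $N^s$. For $N\le s$ the kernel is the whole space.

Let $\sigma$ denote a partition of $U$ into blocks, and $|\sigma|$ the number of its parts. Such partitions correspond to binary trees, so at most $4^N$ of them have $N$ parts. Let $S(\mathcal D,\sigma)$ be the space of sequences on $U$ whose restriction to each part lies in the kernel of $\mathcal D$. Let $\Pi_{\mathcal D,\sigma}$ be the orthogonal projector onto it.

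On $U$, define $\tilde f$ as a measurable choice of $u$ which minimizes, to within 1,

$$\|y-u\|^2+64(m+1)|\sigma|\qquad\text{over all }\sigma,\ \mathcal D\in\mathbf D_m,\ u\in S(\mathcal D,\sigma).$$

$2^0$. *A uniform bound for the noise.* By discretizing the coefficients we find a set $\mathbf N\subset\mathbf D_{2m}$ with $\ln|\mathbf N|\le C_m\Lambda$, such that each $\mathcal D\in\mathbf D_{2m}$ is within $B^{-2m-1/2}$ of some $\mathcal D'\in\mathbf N$ in operator norm. Applying the right inverse of $\mathcal D'$ on each part shows that every unit vector of $S(\mathcal D,\sigma)$ is within $B^{-1/2}$ of $S(\mathcal D',\sigma)$. Therefore

$$\|\Pi_{\mathcal D,\sigma}\xi\|\le\|\Pi_{\mathcal D',\sigma}\xi\|+B^{-1/2}\|\xi\|.$$

Let $Z'$ be the maximum of $(\|\Pi_{\mathcal D',\sigma}\xi\|^2-8(m+1)|\sigma|)_+$ over all $\sigma$ and all $\mathcal D'\in\mathbf N$. Since $\mathbf E\exp\{\|\Pi_{\mathcal D',\sigma}\xi\|^2/4\}\le2^{2m|\sigma|}$,

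$$\mathbf Ee^{Z'/4}\le1+|\mathbf N|\sum_{N\ge1}4^Ne^{-2N}\le1+2|\mathbf N|.$$

So $Z=2Z'+2\|\xi\|^2/B$ satisfies $\mathbf EZ\le C_m\Lambda$, and

$$\|\Pi_{\mathcal D,\sigma}\xi\|^2\le16(m+1)|\sigma|+Z\qquad\text{for all }\sigma\text{ and all }\mathcal D\in\mathbf D_{2m}.\tag{24}$$

$3^0$. *An oracle inequality.* Let $\tilde{\mathcal D},\tilde\sigma$ correspond to $\tilde f$, and let $u\in S(\mathcal D,\sigma)$ with $\mathcal D\in\mathbf D_m$. By the definition of $\tilde f$,

$$\|\tilde f-f\|^2+64(m+1)|\tilde\sigma|\le\|u-f\|^2+64(m+1)|\sigma|+1+2\operatorname{Re}(\xi,\tilde f-u).$$

The difference $\tilde f-u$ lies in $S(\tilde{\mathcal D}\mathcal D,\sigma')$, where $\sigma'$ is the common refinement of $\tilde\sigma$ and $\sigma$. We have $|\sigma'|\le|\tilde\sigma|+|\sigma|$. By (24) and the inequality $2XY\le4X^2+Y^2/4$, the last term above is at most

$$64(m+1)(|\tilde\sigma|+|\sigma|)+4Z+\tfrac12\|\tilde f-f\|^2+\tfrac12\|u-f\|^2.$$

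Consequently,

$$\mathbf E\|\tilde f-f\|^2\le3\|u-f\|^2+C_m(|\sigma|+\Lambda).\tag{25}$$

$4^0$. *The choice of $u$.* Starting from $U$, halve a block $Q$ whenever $|Q|^{1/2}(|Q|h)^{l-1}\int G_U>1$, the integral being taken over the smallest segment containing $hQ$. Single points are never split. Let $\sigma$ be the resulting partition.

By Lemma 2(i), on each part $f$ is within $\ell_2$-distance 1 of an element of $V_U$. The samples of all elements of $V_U$ are annihilated by one $\mathcal D\in\mathbf D_m$. Its factors are proportional to $u_{t+1}-e^{\lambda h}u_t$, where $\lambda$ runs over the roots of all the $\mathcal L^j$ with multiplicities, and arbitrary factors are added if $kl<m$. So some $u\in S(\mathcal D,\sigma)$ has $\|u-f\|^2\le|\sigma|$.

By Hölder's inequality, (17) holds with exponent 1. Hence the number of split blocks of size $N$, over all $U$, is at most

$$\min\Big\{\frac{|D|}{Nh},\ 40L|D|N^{1/2}(Nh)^{l-1}\Big\}\le\frac{40|D|}{Nh}\min\{1,(N\rho_0^2)^{l+1/2}\}.$$

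The sum over $N=2,4,8,\dots$ is at most an absolute constant times $|D|\rho_0^2/h$. The total number of parts is $|\mathcal U|$ plus the number of splits, and $|\mathcal U|\le12|D|/d$. Summing (25) over $U$ now gives

$$\mathbf E\,h\sum_{x\in X_h\cap D_d}|\tilde f(x)-f(x)|^2\le C_m|D|\,(\rho_0^2+\zeta/d).$$

Since $\zeta/d=\rho_*^2d_*/d$, the proposition follows. ■
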